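# The price of locality in strong Lyapunov functions for consensus + innovations-based distributed parameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus + innovations estimator needs communication only between neighbors, but the strong Lyapunov function that Lorenz-Meyer, Rueda-Escobedo, Moreno, and Schiffer built for it couples, in general, all pairs of agents. We ask how much of its guaranteed decay rate survives if only agents at most $k$ hops apart may be coupled. We assume scalar local gains, bounded and cooperatively persistently exciting regressors, and an undirected graph that is connected on average. Let $b$ be the loop gain over one excitation window. For $k=0$, a distributed filter yields a separable strong Lyapunov function that loses a factor of at most $2+b$, and the constant $2$ is optimal. For general $k$, the worst-case loss is $1+\min\{b,b^2/k^4\}$. This holds up to absolute constants for $k\le b^{1/4}$ and for $k\ge b^{1/2}$, and up to a polylogarithmic factor in between. The lower bounds use two unknown parameters and cover non-quadratic functions.

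## I. Introduction

### A. Motivation and literature review

Sensor networks often have to identify parameters that no sensor can identify alone. In the consensus + innovations (C+I) approach [2], each agent corrects its estimate with its own measurement and pulls it toward the estimates of its neighbors. In continuous time, the estimates converge exponentially under cooperative persistency of excitation (cPE) [3], [4].

Robustness analysis calls for a strong Lyapunov function (LF), which decreases strictly at every instant. Such functions are known for the gradient algorithm [5] and for consensus with persistent interconnections [6]. Lorenz-Meyer, Rueda-Escobedo, Moreno, and Schiffer [1] gave the first one for the C+I estimator and used it for $\mathcal L_2$-gain tuning. For a recent one-step Lyapunov analysis of gradient tracking on time-varying networks, see [7].

The function in [1] contains the transition matrix of the whole network. An alternative that couples only neighbors is mentioned in [1, Remark 4], but is set aside because it gives weaker bounds. This leaves open whether global coupling is needed. The question matters because separable and sparse LFs are the basis of scalable analysis and distributed design [8], [9].

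Two special cases are understood. If the regressors and the graph are constant, the weighted squared error is already a separable strong LF. If there is one unknown parameter, the error system is positive, and exponentially stable positive systems with bounded coefficients have diagonal strong LFs [10]; see also [11]. Neither argument covers time-varying signals with several parameters. Sparse approximations of inverses and of solutions of Lyapunov equations are also available [12], [13], but they rest on polynomials in one constant operator. To our knowledge, no bounds were known on what every local strong LF for the C+I estimator must lose.

### B. Contributions

We work under the assumptions of [1] and compare with the rate guaranteed by its LF. With $b$ the loop gain defined in (2), our contributions are the following.

- We show that a separable strong LF always exists. For scalar local gains, a causal distributed filter produces one that loses a factor of at most $2+b$. The constant $2$ cannot be improved, however small the gains are.
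- For arbitrary gain matrices and $b\ge1$, we show that coupling over $O(\sqrt b)$ hops loses only a constant factor. This bound does not depend on the size of the network, the number of parameters, or the excitation level.
- We construct networks in which every LF of range $k$ loses a factor of order at least $\min\{b,b^2/k^4\}$. The same networks limit the $\mathcal L_2$-gain bounds that local storage functions can prove.
- For scalar gains, we show that this loss of rate is the worst possible, up to a polylogarithmic factor when $b^{1/4}<k<b^{1/2}$ and up to constants otherwise.

Several ingredients are borrowed. The filter has the form of the second-moment equations of a Markov jump system [14], and its analysis uses the convexity of $x^\top Y^{-1}x$, as in consensus filtering [15]. The factor two was suggested by the Araki–Yamagami inequality [16]. Lemma 1 combines a Davies–Gaffney cutoff estimate [17] with duality in the spirit of [18]. Turning an error at little cost with a strong rotating regressor is a known effect [19], and our transport along the graph imitates counter-current heat exchange.

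Section II introduces the estimator and the notion of range. Section III states the results, and Section IV describes the two extremal networks. Section V concludes, and Section VI contains the proofs.

### Notation

For vectors and matrices, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and $|X|^2=\langle X,X\rangle$. For symmetric $B\ge0$, we write $|X|_B^2=\langle X,BX\rangle$. The induced norm is $\|B\|$. Inequalities between symmetric matrices refer to the semidefinite order. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive absolute constants. Differential relations hold almost everywhere.

## II. C+I-based distributed parameter estimation

### A. Error system

Each of $n$ agents measures $y_i=C_i(t)\theta$, where $\theta\in\mathbb R^N$. The agents communicate over an undirected graph with Laplacian $L(t)$ and neighbor sets $\mathcal N_i(t)$. All signals are piecewise continuous. Agent $i$ runs
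$$
\dot{\hat\theta}_i=-\alpha\Gamma_i\sum_{j\in\mathcal N_i(t)}(\hat\theta_i-\hat\theta_j)-\Gamma_iC_i^\top(C_i\hat\theta_i-y_i).
$$
Put $A_i=C_i^\top C_i$ and $\bar\Gamma=\operatorname{diag}(\Gamma_i)$. The stacked errors $x_i=\hat\theta_i-\theta$ obey
$$
\dot x=-\bar\Gamma M(t)x,\qquad M=\operatorname{diag}(A_i)+\alpha L\otimes I_N.\tag{1}
$$

**Assumption 1.** Each $\Gamma_i$ is symmetric and positive definite, and $\alpha>0$. We put $r_1=\|\bar\Gamma\|$.

**Assumption 2.** There are positive constants $T,\underline\iota,\underline\lambda,r_2,r_3$ such that, for all $t\ge0$:

- (A2.1) $\int_t^{t+T}\sum_iA_i(s)\,ds\ge\underline\iota I_N$;
- (A2.2) $\|A_i(t)\|\le r_2$ for all $i$;
- (A2.3) $\|L(t)\|\le r_3$, and the second smallest eigenvalue of $\int_t^{t+T}L(s)\,ds$ is at least $\underline\lambda$.

A system satisfying both assumptions is called *admissible*. Its gains are *scalar* if $\Gamma_i=g_iI_N$, where the $g_i$ may differ. This covers [3], [4], and the tuned gain in the example of [1]. The *loop gain* is
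$$
r_1(r_2+\alpha r_3)T.\tag{2}
$$

The energy $E=|x|^2_{\bar\Gamma^{-1}}$ satisfies $\dot E=-2|x|_M^2$. The fraction of it that is always dissipated within one window is
$$
\delta=\inf\Big(1-\frac{E(t+T)}{E(t)}\Big),\tag{3}
$$
where the infimum is over $t\ge0$ and nonzero solutions. By [1, Lemma 2], $\int_{t-T}^t|x|_M^2$ is at least a fixed positive multiple of $|x(t)|^2$. Hence $\delta>0$.

### B. Rate and range

**Definition 1.** A continuous function $V(x,t)$ is a *strong LF with rate* $\rho>0$ if $\kappa_2|x|^2\le V(x,t)\le\kappa_1|x|^2$ for some $\kappa_1,\kappa_2>0$, and $e^{\rho t}V(x(t),t)$ is nonincreasing along every solution of (1).

Along solutions and for $t\ge T$, the LF of [1, Theorem 1] equals
$$
V_\star=\frac T2E(t)+\int_{t-T}^t(s-t+T)|x(s)|^2_{M(s)}\,ds=\frac12\int_{t-T}^tE(s)\,ds.
$$
Therefore $\dot V_\star\le-\frac\delta2E(t-T)\le-\frac\delta TV_\star$. We use the rate $\delta/T$ as the benchmark.

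At time $t$, distances between agents are measured in hops, in the graph of all edges that occur during $[t-T,t+T]\cap[0,\infty)$.

**Definition 2.** A function $V$ has *range* $k\in\{0,1,\dots\}$ if
$$
V(x+x',t)=V(x,t)+V(x',t)
$$
whenever the sets $\{i:x_i\ne0\}$ and $\{i:x_i'\neq0\}$ are more than $k$ hops apart.

A quadratic form $x^\top P(t)x$ has range $k$ exactly when its blocks $P_{ij}(t)$ vanish at distances above $k$. Range $0$ means separability, $V=\sum_iV_i(x_i,t)$.

Let $\rho_k$ be the supremum of the rates of all strong LFs of range $k$ for a given system. The *price of range $k$* is
$$
\Pi_k(b)=\sup\frac{\delta/T}{\rho_k}.
$$
The supremum is over all admissible systems with scalar gains and loop gain at most $b$, for all $n$ and $N$.

## III. Main results

### A. Separable strong Lyapunov functions

For scalar gains, let each agent run the filter
$$
\dot Y_i=I_N+\rho Y_i-g_i\Big(A_iY_i+Y_iA_i+\alpha\sum_{j\in\mathcal N_i(t)}(Y_i-Y_j)\Big),\qquad Y_i(0)=\frac{I_N}{2r_1r_2}.\tag{4}
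$$

**Theorem 1.** *Every admissible system has a separable quadratic strong LF. If the gains are scalar and*
$$
0<\rho\le\frac{\delta}{(2+r_1r_2T)\,T},
$$
*then*
$$
V(x,t)=\sum_{i=1}^ng_i^{-1}x_i^\top Y_i^{-1}(t)\,x_i\tag{5}
$$
*is a strong LF with rate $\rho$.*

The only signals in (4) are the agent's own regressor and the matrices of its current neighbors. To choose $\rho$, a lower bound on $\delta$ suffices. For small gains, (5) attains almost half the benchmark rate, and no separable function can guarantee more.

**Theorem 2.** *For all $b>0$ and $\varepsilon>0$, there is an admissible system with $N=2$, identical scalar gains, and loop gain at most $b$, for which*
$$
\rho_0\le\Big(\frac12+\varepsilon\Big)\frac\delta T.
$$

### B. Strong Lyapunov functions of finite range

At high gain, the loss in Theorem 1 can be reduced by increasing the range.

**Theorem 3.** *Consider an admissible system, with arbitrary gain matrices, whose loop gain is at most $b$, where $b\ge1$. For every $\sigma\in[b^{-1/2},1]$, there is a strong LF $x^\top P(t)x$ whose range $k$ and rate $\rho$ satisfy*
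$$
k\lesssim\sqrt{\sigma b}\,\log\frac2\sigma,\qquad \rho\gtrsim\sigma^2\frac\delta T.
$$
*Moreover, $P$ is locally Lipschitz and $\frac12\bar\Gamma^{-1}\le P(t)\le3\bar\Gamma^{-1}$.*

**Remark 1.** The choice $\sigma=1$ gives range $O(\sqrt b)$ and a constant fraction of the benchmark rate. Unlike (5), this LF comes from an existence argument and depends on the signals up to $T$ time units ahead.

For the converse, we also consider the affine disturbance of [1, Corollary 2], that is, $\dot x=-\bar\Gamma Mx+d$. A *storage function for the gain $\gamma$* is a function $V\ge0$ such that, along all solutions of this system,
$$
V(x(t_1),t_1)-V(x(t_0),t_0)\le\int_{t_0}^{t_1}\big(\gamma^2|d|^2-|x|^2\big)\,dt.\tag{6}
$$

**Theorem 4.** *There is an absolute constant $c_*$ with the following property. For all $k\ge0$ and $b\ge c_*(k+1)^2$, there is an admissible periodic system with $N=2$, $\bar\Gamma=I$, loop gain $b$, and $\delta\ge3/4$, for which*
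$$
\rho_k\lesssim\frac1T\Big(\frac1b+\frac{k^4}{b^2}\Big).
$$
*Its $\mathcal L_2$-gain from $d$ to $x$ is at most $2T$, but every storage function of range $k$ has*
$$
\gamma\gtrsim T\Big(\frac1b+\frac{k^4}{b^2}\Big)^{-1}.
$$

**Remark 2.** The case $k=1$ shows that no refinement of the neighbor-coupled LF in [1, Remark 4] avoids a worst-case loss of order $b$. The second bound applies to every linear matrix inequality method that proves (6) with a matrix $P(t)$ of range $k$, even if the signals are known exactly.

### C. The price of locality

**Corollary 1.** *Let $\Xi=1+\min\{b,b^2/k^4\}$, with $\Xi=1+b$ for $k=0$. For all $k\ge0$ and $b>0$,*
$$
2\le\Pi_0(b)\le2+b,\qquad \Xi\lesssim\Pi_k(b)\lesssim\Xi\,\log^4(1+\Xi).
$$
*Furthermore, $\Pi_k(b)\asymp1+b$ for $k\le b^{1/4}$, and $\Pi_k(b)\asymp1$ for $k\ge b^{1/2}$.*

There are thus two length scales at high gain. In the worst case, coupling over $b^{1/4}$ hops improves on (5) by at most a constant factor. Coupling over order $b^{1/2}$ hops is necessary and sufficient for a bounded loss.

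## IV. Extremal examples

Both examples use the fact that a local function cannot see relative signs. Replacing $V$ by $\frac12(V(x,t)+V(-x,t))$ preserves its range, its rate, and (6). We may therefore assume that $V$ is even, and then
$$
V(x+x',t)=V(x-x',t)\tag{7}
$$
whenever the supports of $x$ and $x'$ are more than $k$ hops apart.

### A. A ring for low gain

Let $n\ge4$ be even, $N=2$, $T=1$, and $\Gamma_j=gI_2$. Put
$$
u_j=\big(\cos(j\pi/n),\ \sin(j\pi/n)\big)^\top,\qquad A_j=I_2-u_ju_j^\top.
$$
The agents form a ring, whose two perfect matchings are active alternately for half a time unit each. The unmeasured direction $u_j$ makes half a turn around the ring, so $u_{n+1}=-u_1$. This mismatch almost doubles the convergence rate, but a separable function cannot detect it.

### B. A conveyor for high gain

Assume that $b\le k^4$ and that $b/k^2$ exceeds a large absolute constant. Set
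$$
\bar\Gamma=I,\quad\alpha=\tfrac12,\quad r_2=1,\quad r_3=6,\quad T=\frac b4,\quad w=2\Big\lfloor\frac{T}{1500k}\Big\rfloor.
$$
The loop gain is then $b$, and
$$
\max\{16,k\}\le w\le k^3,\qquad T/1500\le kw\le T/750.\tag{8}
$$
The signals are built from two steps, each lasting one time unit.

*Rotation step.* Let $0<\phi\le\pi/8$. Let $v$ be a unit vector in a plane, and let $z(0)$ make the angle $2\phi$ with $v$. Run $\dot z=-(I-vv^\top)z$ for the time $\log(\tan2\phi/\tan\phi)<1$, and then pause. This turns $z$ by $\phi$ toward $v$ and multiplies its length by
$$
\mu(\phi)=\frac{\cos2\phi}{\cos\phi}\in[1-2\phi^2,1).\tag{9}
$$
An agent realizes this step with $A_i=I_2-vv^\top$.

*Shift step.* Let $\phi=2\pi/w$, and consider agents numbered $J_s=\{s+1,\dots,s+w\}$. On $J_s$, the vectors $v_r(j)=\sin(\phi(j-r))$ have equal length and lie in one plane, where $v_{r+1}$ is $v_r$ turned by $\phi$. Connect distinct $j,j'\in J_s$ when
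$$
j+j'\equiv2r+w/2\pmod w.
$$
The Laplacian of this matching is $I-R$, where $R$ is the involution $j\mapsto j'$. Since $Rv_{r'}=v_{2r-r'}$, the matrix $\alpha L$ acts on the plane as the projector orthogonal to $v_r$.

The matching therefore realizes a rotation step. With $r=s+2$, it maps $v_s$ to $\mu(\phi)v_{s+1}$. With $r=s-1$, it maps $v_{s+1}$ to $\mu(\phi)v_s$.

Define the *packet* $f_s$ as $v_s$ on $J_s$, extended by zero. The function $v_{s+1}$ vanishes at $s+1$ and $s+w+1$, so its restriction to $J_s$ is $f_{s+1}$. Thus a shift step moves a packet by one position, in either direction, and leaves exactly zero behind.

*Agents.* There are two identical arms, made of blocks of $w$ ordered agents. Each arm contains:

- a *line* of agents $1,\dots,2kw$, divided into consecutive blocks $1,\dots,2k$;
- a *reservoir* of $w$ further blocks, arranged as a binary tree of depth at most $\log_2w$.

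The line blocks $k+1,\dots,2k$ are called *empty*, and all other blocks *occupied*. The occupied blocks of an arm form a tree $\mathcal H$, consisting of the path $1,\dots,k$ with the root of the reservoir attached to block $k$. To *link* two blocks means to connect their $j$th agents for every $j$.

*Signals.* The period is $T/2$ and consists of the following phases. Regressors and edges that are not mentioned are switched off.

1. *Merge*, for the time $T/8$. Link the blocks that are adjacent in $\mathcal H$, and link block 1 of one arm to block 1 of the other. Connect the line agents $j$ and $j+1$ for $kw<j<2kw$. Put $A_i=\operatorname{diag}(0,1)$ in occupied blocks and $A_i=I_2$ in empty blocks.
2. *Retract*, in $kw$ steps. At step $s=0,\dots,kw-1$, apply forward shift steps on the disjoint sets $J_{s+\ell w}$, $0\le\ell<k$, in both lines.
3. *Turn*, in $kw$ steps. Every agent performs rotation steps of angle $\phi'=\pi/(kw)$, designed for a vector that starts along $e_1=(1,0)^\top$. The first arm alternates between the two directions, and the second always turns counterclockwise. Throughout, connect the line agents $j$ and $j+1$ for $1\le j<kw$.
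4. *Return*, in $kw$ steps. Apply backward shift steps on the sets of phase 2, in reverse order. Then pause for the time $T/4-3kw$.
5. *Merge* again, as in phase 1.

Phase 3 reverses the sign of one arm relative to the other, so their errors cancel in phase 5. During phase 3, however, the retracted packets leave a gap of more than $k$ hops. Opening this gap costs little energy, because only a small fraction of the occupied blocks has to move.

## V. Conclusions

For scalar gains, the global LF of [1] can be replaced by a separable one that the agents compute themselves. The loss of rate tends to exactly two in the worst case at low gain, and it is of order $b$ at high gain. Removing this loss up to a constant requires range of order $\sqrt b$, and that range suffices on every graph.

We have not determined whether the logarithmic factor in Corollary 1 is needed for $b^{1/4}<k<b^{1/2}$. The sharp rate of separable LFs for non-scalar gain matrices also remains open.

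## VI. Proof of the main results

### A. Proof of Theorem 1

We first take scalar gains and put $p=r_1r_2T$. The matrices $Y_i$ remain symmetric.

*Lower bound on $Y_i$.* Let $\eta=1/(2r_1r_2)$. The matrices $Z_i=Y_i-\eta I$ start at zero and satisfy
$$
\dot Z_i=B_iZ_i+Z_iB_i+\alpha g_i\sum_{j\in\mathcal N_i}Z_j+\big((1+\rho\eta)I-2\eta g_iA_i\big)
$$
with symmetric $B_i(t)$. The last term is positive semidefinite. Apply variation of constants to the first two terms. All Picard iterates of the resulting integral equation are positive semidefinite, so $Y_i\ge\eta I$.

*Upper bound on $Y_i$.* Omit the terms $I+\rho Y_i$ from (4), and stack any symmetric solution as $Y\in\mathbb R^{nN\times N}$. Then
$$
\dot Y=-\bar\Gamma MY-F,\qquad F_i=g_iY_iA_i.
$$
On a window $[t_0,t_0+T]$, put $a=\int\sum_i|C_iY_i|^2$ and $q=\int|Y|_M^2$. Over this window, $|Y|^2_{\bar\Gamma^{-1}}$ decreases by $2q+2a$. Also,
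$$
\Big(\int|F|_{\bar\Gamma^{-1}}\Big)^2\le T\int\sum_ig_i|Y_iA_i|^2\le pa.
$$

Let $X$ solve (1) columnwise with $X(t_0)=Y(t_0)$, and put $Z=X-Y$. Then
$$
\frac d{dt}\Big(|Z|^2_{\bar\Gamma^{-1}}+2\int_{t_0}^t|Z|_M^2\Big)\le2|Z|_{\bar\Gamma^{-1}}|F|_{\bar\Gamma^{-1}},
$$
which gives $2\int|Z|_M^2\le pa$. By (3), the triangle inequality, and the Cauchy–Schwarz inequality,
$$
\delta\,|Y(t_0)|^2_{\bar\Gamma^{-1}}\le2\int|X|_M^2\le\big(\sqrt{2q}+\sqrt{pa}\big)^2\le\Big(1+\frac p2\Big)(2q+2a).
$$
Each window therefore multiplies $|Y|^2_{\bar\Gamma^{-1}}$ by at most $1-2\delta/(2+p)<e^{-2\rho T}$. The equation remains exponentially stable when $\rho Y_i$ is restored. Hence the solution of (4) is bounded, and (5) has quadratic upper and lower bounds.

*Derivative.* With $z_i=Y_i^{-1}x_i$, we have $\dot V=\sum_ig_i^{-1}(2z_i^\top\dot x_i-z_i^\top\dot Y_iz_i)$. The terms containing $A_i$ cancel. An ordered pair of neighbors $(i,j)$ contributes
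$$
\alpha\big(2z_i^\top Y_jz_j-z_i^\top Y_iz_i-z_i^\top Y_jz_i\big).
$$
Adding the two orientations of each active edge yields
$$
\dot V=-\rho V-\sum_ig_i^{-1}|z_i|^2-\alpha\sum_{\{i,j\}}|z_i-z_j|^2_{Y_i+Y_j}\le-\rho V.
$$

*General gains.* Solve (4) for the same signals with all $g_i=1$ and a sufficiently small $\rho>0$. As shown above, the $Y_i$ are bounded and positive definite. Let $U=\sum_ix_i^\top Y_ix_i$. Along (1),
$$
\dot U\ge|x|^2+2\sum_ix_i^\top Y_i(\dot x_i-A_ix_i)-\alpha\sum_{\{i,j\}}(x_i+x_j)^\top(Y_i-Y_j)(x_i-x_j).
$$
The quantities $\dot x_i$, $A_ix_i$, and $x_i-x_j$ on active edges are bounded by constant multiples of $|x|_M$. Thus $\dot U\ge|x|^2-K|x||x|_M$ for some constant $K$, and
$$
\frac d{dt}(E-\varepsilon U)\le-\varepsilon\big(1-\varepsilon K^2/8\big)|x|^2.
$$
For small $\varepsilon>0$, the separable function $E-\varepsilon U$ is a strong LF. ∎

### B. Proof of Theorem 2

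The ring of Section IV-A is admissible, and its loop gain tends to zero with $g$. Let $\bar M=\int_0^1M$. Every transition matrix over one window equals $I-g\bar M+O(g^2)$, uniformly in the initial time. Hence
$$
\delta=2g\lambda_{\min}(\bar M)+O(g^2).
$$
The kernel of $\operatorname{diag}(A_j)$ consists of the vectors $x_j=a_ju_j$. On this kernel,
$$
|x|^2_{\bar M}=\alpha\sum_{j=1}^n\big(a_j^2-\cos(\pi/n)\,a_ja_{j+1}\big),\qquad a_{n+1}=-a_1.
$$
The antiperiodic shift has the eigenvalues $e^{\mathrm i(2l+1)\pi/n}$, so the maximum of $\sum_ja_ja_{j+1}$ over unit vectors is $\cos(\pi/n)$. First-order perturbation in $\alpha$ gives
$$
\lambda_{\min}(\bar M)=\alpha\big(1-\cos^2(\pi/n)\big)+O(\alpha^2).
$$

Define a twisted system by replacing $|x_n-x_1|^2$ with $|x_n+x_1|^2$ in the quadratic form of $M(t)$. While the edge $\{n,1\}$ is inactive, the two systems agree. While it is active, it is the only edge at agent 1, so they differ by the substitution $x_1\mapsto-x_1$. By (7), an even separable LF for the ring is an LF for the twisted system, with the same rate.

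Let $\bar M'$ be the average matrix of the twisted system. The test vector $x_j=u_j$ shows that
$$
\lambda_{\min}(\bar M')\le\alpha\big(1-\cos(\pi/n)\big).
$$
The twisted transition matrix over one period has an eigenvalue $1-g\lambda_{\min}(\bar M')+o(g)$. An LF with rate $\rho$ bounds its modulus by $e^{-\rho/2}$. Therefore
$$
\liminf_{g\to0}\frac{\delta}{\rho_0}\ge1+\cos(\pi/n)-O(\alpha).
$$
Choose first $n$ large, then $\alpha$ small, and then $g$ small. ∎

### C. Proof of Theorem 3

We treat each window $[qT,(q+1)T]$ separately. Use the coordinates $\bar\Gamma^{-1/2}x$, which do not affect the range, and rescale the window to $[0,1]$. Keeping the same symbols, we have
$$
\dot x=-M(\tau)x,\qquad0\le M\le bI.
$$
Let $\mathcal S_r$ be the space of matrices whose blocks vanish between agents more than $r$ hops apart in the union graph of this window. Then $M(\tau)\in\mathcal S_1$ and $\mathcal S_q\mathcal S_r\subseteq\mathcal S_{q+r}$. Quadratic forms from $\mathcal S_r$ have range $r$ throughout the window.

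Let $\mathcal P=\{W:0<W\le I\}$. For $s<t$, let $\Phi$ be the transition matrix from $s$ to $t$, and put
$$
\mathcal T_{s,t}W=I-\Phi^\top\Phi+\Phi^\top W\Phi.
$$
Along solutions,
$$
|x(s)|^2_{\mathcal T_{s,t}W}=|x(t)|_W^2+2\int_s^t|x|_M^2.\tag{10}
$$
These maps preserve $\mathcal P$ and satisfy $\mathcal T_{s,u}\mathcal T_{u,t}=\mathcal T_{s,t}$ and $\mathcal T_{0,1}0\ge\delta I$. Moreover, for $\lambda\ge1$,
$$
W\le\lambda W'\quad\Longrightarrow\quad\mathcal T_{s,t}W\le\lambda\,\mathcal T_{s,t}W'.\tag{11}
$$
We write $\mathcal T^\sigma$ for the corresponding maps of the slowed flow $\dot x=-\sigma Mx$.

The first lemma approximates $\mathcal T_{s,t}W$ by a local matrix with small *relative* error. This is what makes the range independent of $\delta$.

**Lemma 1.** *Let $W\in\mathcal P\cap\mathcal S_r$, and let $j\ge1$ be an integer. There is $W'\in\mathcal P\cap\mathcal S_{r'}$ with*
$$
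W'\le\mathcal T_{s,t}W\le e^{4^{-j}}W',\qquad r'-r\lesssim j\big(1+\sqrt{b(t-s)}\big).
$$

*Proof.* Put
$$
H=\mathcal T_{s,t}W,\quad\beta=b(t-s),\quad\ell=\lceil4\sqrt{2\beta}\,\rceil,\quad r'=r+2(j+2)\ell,\quad\varepsilon=3\cdot4^{-j-2}.
$$
We claim that the distance, in the induced norm, from $I$ to $H^{-1/2}\mathcal S_{r'}H^{-1/2}$ is at most $\varepsilon$. After symmetrization, this gives $S\in\mathcal S_{r'}$ with $(1-\varepsilon)H\le S\le(1+\varepsilon)H$. Then $W'=S/(1+\varepsilon)$ proves the lemma.

By duality, the distance is the maximum of $\operatorname{tr}Z$ over matrices $Z$ of trace norm at most one that are orthogonal to this subspace. Factor
$$
Z=(H^{1/2}U')(H^{1/2}U)^\top,\qquad|U|_H\le1,\quad|U'|_H\le1.
$$
Orthogonality means that $\langle U',SU\rangle=0$ for all $S\in\mathcal S_{r'}$. We must show that $\langle U,HU'\rangle\le\varepsilon$.

*Layers.* Let $\mathcal E_i=\{SU:S\in\mathcal S_i\}$ for $0\le i\le r'$, and let $\mathcal E_{r'+1}$ be the whole matrix space. Layer $i$ is the orthogonal complement of $\mathcal E_{i-1}$ in $\mathcal E_i$, where $\mathcal E_{-1}=\{0\}$. Thus $U$ lies in the first layer and $U'$ in the last.

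Left multiplication by a symmetric matrix in $\mathcal S_q$ is self-adjoint and raises the layer index by at most $q$. It therefore couples only layers whose indices differ by at most $q$. In particular, $M(\tau)$ is block tridiagonal with respect to the layers. Successive Schur complements give, at each time, $M=\sum_iM_i$, where $0\le M_i\le bI$ and $M_i$ acts on layers $i$ and $i+1$ only.

*First tail estimate.* Let $U(\tau)$ solve $\dot U=-MU$ with $U(s)=U$, and let $U_i(\tau)$ be its component in layer $i$. Let $\psi$ multiply layer $i$ by $i$. Then
$$
\begin{aligned}
\langle\psi^2U,M_iU\rangle&=i^2|U|_{M_i}^2+(2i+1)\langle U_{i+1},M_iU\rangle\\
&\ge-2\sqrt b\,(i+1)|U_{i+1}|\,|U|_{M_i}.
\end{aligned}
$$
Summing over $i$ gives $\frac12\frac d{d\tau}|\psi U|^2\le2\sqrt b\,|\psi U|\,|U|_M$. We have $\psi U(s)=0$, and (10) gives $2\int_s^t|U|_M^2\le1$. Hence $|\psi U(\tau)|\le\sqrt{2\beta}$. Defining $a_q\ge0$ by
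$$
a_q^2=\sup_{\tau\in[s,t]}\sum_{i\ge q\ell}|U_i(\tau)|^2,
$$
we obtain $a_1\le1/4$.

*Iteration.* For $q\ge1$, let $\chi$ multiply layer $i$ by $\chi_i=\min\{1,\max\{0,i/\ell-q\}\}$. Tridiagonality gives
$$
\langle\chi^2U,MU\rangle-|\chi U|_M^2=\sum_i(\chi_{i+1}-\chi_i)^2\langle U_i,MU_{i+1}\rangle\ge-\frac b{\ell^2}a_q^2.
$$
Integrating the derivative of $|\chi U|^2$, we find
$$
|\chi U(\tau)|^2+2\int_s^\tau|\chi U|_M^2\le\frac{2\beta}{\ell^2}a_q^2\le\frac{a_q^2}{16}.\tag{12}
$$
Thus $a_{q+1}\le a_q/4$, and so $a_q\le4^{-q}$.

*Conclusion.* On matrix-valued paths, consider the semi-inner product
$$
\mathcal B(X,Y)=\langle X(t),WY(t)\rangle+2\int_s^t\langle X,MY\rangle.
$$
Take $q=j+1$ and $\hat U=\chi U$. By (12) and $W\le I$, the $\mathcal B$-norm of $\hat U$ is at most $4^{-j-2}$. Define the path $U'(\tau)$ and its tail $\hat U'$ in the same way, numbering the layers from the other end.

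The paths $U-\hat U$ and $U'-\hat U'$ occupy layers more than $r+1$ apart, so they are $\mathcal B$-orthogonal. By (10),
$$
\langle U(s),HU'(s)\rangle=\mathcal B(U,U')=\mathcal B(\hat U,U')+\mathcal B(U,\hat U')-\mathcal B(\hat U,\hat U')\le\varepsilon.\qquad∎
$$

The second lemma passes between the slowed and the actual flow. It uses the Cayley transform
$$
f(G)=G(2I-G)^{-1}=\sum_{i\ge1}(G/2)^i,\qquad0\le G\le I.
$$

**Lemma 2.** *Let $0<\sigma\le1$, and let $(\sigma_1,\sigma_2)$ be $(\sigma,1)$ or $(1,\sigma)$. For $0\le G\le I$,*
$$
\sigma f(\mathcal T^{\sigma_1}_{s,t}G)\le\mathcal T^{\sigma_2}_{s,t}\big(\sigma f(G)\big).\tag{13}
$$
*If $G,G'\in\mathcal P$ and $G\le\lambda G'$ with $\lambda\ge1$, then $f(G)\le\lambda^2f(G')$.*

*Proof.* The matrix $K(\tau)=I-\mathcal T^{\sigma_1}_{\tau,t}G$ satisfies $\dot K=\sigma_1(MK+KM)$. Hence $H=f(I-K)=2(I+K)^{-1}-I$ satisfies
$$
\dot H=-\sigma_1(M-HMH).
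$$
Along $\dot x=-\sigma_2Mx$, completing the square gives
$$
-\frac d{d\tau}|x|_H^2=\sigma_1|x|_M^2-\sigma_1|Hx|_M^2+2\sigma_2\langle Hx,Mx\rangle\le\Big(\sigma_1+\frac{\sigma_2^2}{\sigma_1}\Big)|x|_M^2.
$$
After multiplication by $\sigma=\sigma_1\sigma_2$, the right side is at most $2\sigma_2|x|_M^2$. Integration proves (13).

For the second claim, $G^{-1}\ge I$ implies
$$
f(G')^{-1}\le2\lambda G^{-1}-I\le(2\lambda-1)f(G)^{-1}\le\lambda^2f(G)^{-1}.\qquad∎
$$

We now construct the LF.

*Step 1: Dyadic refinement.* A *chain of level $j$* consists of matrices $W(s)\in\mathcal P$ on the grid of mesh $h=2^{-j}$ in $[0,1]$, and numbers $\varepsilon_s\ge0$, such that
$$
W(s)\le e^{\varepsilon_s}\,\mathcal T_{s,s+h}W(s+h)\qquad(s<1).\tag{14}
$$
Its *defect* is $\sum_s\varepsilon_s$. It has range $r$ if all its matrices lie in $\mathcal S_r$.

To refine a chain from level $j-1$ to level $j$, define its value at each new midpoint by applying Lemma 1 to the value at the right endpoint. By (11), the defect grows by at most $2^{j-1}4^{-j}$. The range grows by $O\big(j(1+\sqrt{b2^{-j}})\big)$. Any number of successive refinements therefore adds at most $1/2$ to the defect. The same holds for the slowed flow, with $\sigma b$ in place of $b$.

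*Step 2: A chain for the slowed flow.* By (13),
$$
\mathcal T^\sigma_{0,1}0\ge\sigma f(\mathcal T_{0,1}0)\ge\tfrac12\sigma\delta I.
$$
For any $\eta\in(0,1]$, the values $G(0)=\frac12\sigma\delta I$ and $G(1)=\eta I$ thus form a chain of level zero and defect zero for the slowed flow.

Refine it to level $J=\lceil\log_2(1/\sigma)\rceil$. For $j\le J$, we have $\sigma b2^{-j}\ge\sigma^2b/2\ge1/2$. The resulting chain has defect at most $1/2$ and range
$$
O\Big(\sum_{j\le J}j\sqrt{\sigma b2^{-j}}\Big)=O(\sqrt{\sigma b}).
$$

*Step 3: A chain for the actual flow.* Put
$$
W(s)=\sigma\sum_{i=1}^{J+1}\big(G(s)/2\big)^i.
$$
Then $W(s)\in\mathcal P$ and $W(s)\le\sigma f(G(s))\le e^{2^{-J}}W(s)$. For consecutive grid points $s<t$, Lemma 2 and (11) give
$$
W(s)\le e^{2\varepsilon_s}\sigma f\big(\mathcal T^\sigma_{s,t}G(t)\big)\le e^{2\varepsilon_s}\mathcal T_{s,t}\big(\sigma f(G(t))\big)\le e^{2\varepsilon_s+2^{-J}}\mathcal T_{s,t}W(t).
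$$
So $W$ is a chain for the actual flow, with defect at most $2$ and range $O\big((J+1)\sqrt{\sigma b}\big)$.

Refine it to level $J'=\lceil2\log_2b\rceil\ge J$. The defect stays below $3$, and the range grows by $O\big(J'^2+(J+1)\sqrt{b2^{-J}}\big)$. Since $2^{-J}\le\sigma$ and $J'^2\lesssim b^{1/4}\le\sqrt{\sigma b}$, the final range is $O\big(\sqrt{\sigma b}\log(2/\sigma)\big)$.

From now on, $h\le b^{-2}$ and $\varepsilon_s$ refer to this final chain. Its endpoint values are multiples of the identity, with
$$
W(0)\ge\tfrac14\sigma^2\delta I,\qquad W(1)\le\eta I.\tag{15}
$$

*Step 4: Interpolation.* On a grid interval $(s,t]$, put
$$
\Sigma(\tau)=\int_\tau^tM,\qquad U(\tau)=5\Sigma+(I-\Sigma)W(t)(I-\Sigma).
$$
Then $0\le\Sigma\le bhI\le I$, $0\le U\le6I$, and $U(t)=W(t)$. The range has grown by at most two.

Along a solution, write $y=|x|_M$, $\nu=|x|_\Sigma^2$, $z=(I-\Sigma)x$, and $\omega=|z|^2_{W(t)}$. We have $\dot\nu=-y^2-2x^\top\Sigma Mx$ and $\dot z=\Sigma Mx$. Since $|Mx|\le\sqrt b\,y$ and $b^2h\le1$,
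$$
|\dot\nu+y^2|\le2\sqrt\nu\,y\le\tfrac12y^2+2\nu,\qquad|\dot\omega|\le2\sqrt\omega\,y\le\tfrac12y^2+2\omega.
$$
Thus $u=|x|_U^2=5\nu+\omega$ satisfies
$$
2y^2-2u\le-\dot u\le8y^2+2u.\tag{16}
$$
Integrating the left inequality and using (10) gives $\mathcal T_{s,t}W(t)\le e^{2h}U(s^+)$. By (14),
$$
W(s)\le e^{2h+\varepsilon_s}U(s^+).\tag{17}
$$

Let the scalar $\lambda(\tau)$ start at $1$, satisfy $\dot\lambda=2\lambda$, and jump by the factor $e^{2h+\varepsilon_s}$ just after each grid point $s<1$. Then $\lambda\le e^7$. With $c_0=e^{-7}/12$ and $U(0)=W(0)$, define
$$
P_0=I-c_0\lambda U.
$$
We have $\frac12I\le P_0\le I$. Between grid points, (16) gives
$$
\frac d{d\tau}|x|^2_{P_0}\le-2y^2+8c_0\lambda y^2\le0.
$$
By (17), each jump $\Delta_s=P_0(s)-P_0(s^+)$ satisfies $0\le\Delta_s\le\frac12I$. By (15), $P_0(0)=\pi_0I$ and $P_0(1)=\pi_1I$, where $\pi_0\le1-c_0\sigma^2\delta/4$ and $\pi_1\ge1-\eta$.

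*Step 5: Removing the jumps.* For a small $h'<h$, add $(1-(\tau-s)/h')\Delta_s$ to $P_0$ on each interval $(s,s+h']$. The result $P_1$ is Lipschitz, has the same endpoint values, and satisfies $\frac12I\le P_1\le\frac32I$. On these intervals,
$$
\frac d{d\tau}|x|^2_{P_1}\le b|x|^2\le2b|x|^2_{P_1}.
$$
Let $m(\tau)$ be $2b$ times their total length within $[0,\tau]$, and put
$$
\rho'=\log(\pi_1/\pi_0)-m(1),\qquad P(\tau)=\pi_0^{-1}e^{-m(\tau)-\rho'\tau}P_1(\tau).
$$
For small $\eta$ and $h'$, we have $\rho'\ge c_0\sigma^2\delta/5$. By construction,
$$
P(0)=P(1)=I,\qquad\frac d{d\tau}|x|_P^2\le-\rho'|x|_P^2.
$$
The scalar factor in $P$ decreases from $1/\pi_0$ to $1/\pi_1$, so it lies in $[1,2]$. Hence $\frac12I\le P\le3I$. Concatenating the windows and undoing the normalization completes the proof. ∎

### D. Proof of Theorem 4

Replace $k$ by $\max\{k,\lceil b^{1/4}\rceil\}$. This enlarges the class of functions and changes $1/b+k^4/b^2$ by at most a constant factor. For large $c_*$, the conveyor of Section IV-B is then defined.

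*Admissibility.* All degrees are at most three, so $\|L\|\le6$. The empty blocks provide cPE during the merge phases.

Every window of length $T$ covers two periods' worth of the signals, so it remains to check that the union graph is connected. Phase 3 connects the first half of each line, and phase 1 connects the second half. Phase 2 contains an edge between the halves, since it moves packets from one to the other. Phase 1 also connects the reservoirs and the two arms.

*The true system contracts.* Let $Q$ be the orthogonal projector onto the kernel of $M$ in a merge phase. In this kernel, the empty blocks vanish, all errors are parallel to $e_1$, and all occupied blocks of both arms are equal.

By (8), the two linked copies of $\mathcal H$ form a tree with at most $4w$ vertices and diameter at most $2(k+\log_2w)+1\le7k$. A unit vector with zero sum on this tree has two entries that differ by at least $(4w)^{-1/2}$. Applying the Cauchy–Schwarz inequality along the path between them shows that the spectral gap is at least $1/(28kw)$.

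All nonzero eigenvalues of $M$ are therefore at least $1/(56kw)\ge13/T$. The transition matrix $\Phi_{\mathrm m}$ of a merge phase satisfies
$$
\|\Phi_{\mathrm m}-Q\|\le e^{-13/8}<\tfrac14.
$$

Let $\Psi$ be the transition matrix of phases 2–4. In phase 3, all agents of an arm have the same regressor. The transition matrix of that arm is thus the Kronecker product of a consensus matrix, which is the same for both arms, and a $2\times2$ matrix. The latter maps $e_1$ to $\mu(\phi')^{kw}e_1$ in the first arm and to $-\mu(\phi')^{kw}e_1$ in the second.

Phases 2 and 4 act identically on the arms and keep errors parallel to $e_1$. Hence every vector $\Psi Qx$ has opposite values on the two arms, and $Q\Psi Q=0$. Since all transition matrices are contractions,
$$
\|\Phi_{\mathrm m}\Psi\Phi_{\mathrm m}\|\le2\|\Phi_{\mathrm m}-Q\|\le\tfrac12.
$$
Each window contains a complete run of phases 1–5, so $\delta\ge3/4$. By Young's convolution inequality, the $\mathcal L_2$-gain is at most $\int_0^\infty2^{-\lfloor t/T\rfloor}dt=2T$.

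*A slowly decaying path.* Consider the states in which the two arms are equal, the empty blocks vanish, and the $j$th agent of each occupied block $v$ holds $a_v\sin(\phi j)e_1$. They are described by an amplitude vector $a\in\mathbb R^{k+w}$. Starting from such a state, follow (1), but reverse the sign of the second arm at the end of each phase 3.

At that moment, the state is supported on the reservoirs and on the line blocks $k+1,\dots,2k$. Give line block $\ell$ the height $\ell$, and give the reservoir the height $k+1$. Every edge changes the height by at most one, and the arms meet only at height one. The supports in the two arms are therefore at least $2k+1$ hops apart. By (7), the reversal does not change any even function of range $k$.

With the reversal, phases 2–4 map $a$ to $Da$, where $D$ is diagonal. Its entries are $\mu(\phi')^{kw}$ for the $w$ reservoir blocks and $\mu(\phi')^{kw}\mu(\phi)^{2kw}$ for the $k$ line blocks. The edges of phase 3 have no effect, because they join agents that hold zero.

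A merge phase maps $a$ to $Sa$, where $S=\exp(-TL_{\mathcal H}/16)$ and $L_{\mathcal H}$ is the Laplacian of $\mathcal H$. One period thus acts by the symmetric matrix $SDS$. Since $S\mathbf 1=\mathbf 1$, its largest eigenvalue $\lambda<1$ is at least the mean diagonal entry of $D$. By (9) and (8),
$$
1-\lambda\le2kw\phi'^2+\frac k{k+w}\,4kw\phi^2\le\frac{2\pi^2}{kw}+\frac{16\pi^2k^2}{w^2}\lesssim\frac1b+\frac{k^4}{b^2}.
$$
For large $c_*$, we have $\lambda\ge1/2$. Writing $\lambda=e^{-\varepsilon T/2}$ gives
$$
0<\varepsilon\lesssim\frac1T\Big(\frac1b+\frac{k^4}{b^2}\Big).
$$
Let $\bar x(t)$ be the path that starts from an eigenvector for $\lambda$. Then $u(t)=e^{\varepsilon t}\bar x(t)$ is periodic and nonzero.

*Consequences.* Let $V$ be an even strong LF of range $k$ and rate $\rho$. The function $e^{\rho t}V(\bar x(t),t)$ is nonincreasing between reversals and unchanged at them. The lower quadratic bound on $V$ then forces $\rho\le2\varepsilon$.

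Now let $V$ be an even storage function of range $k$. Between reversals, $u$ solves the disturbed system with $d=\varepsilon u$. Summing (6) over these intervals gives
$$
(1-\gamma^2\varepsilon^2)\int_0^t|u|^2\le V(u(0),0)\qquad\text{for all }t.
$$
The integral diverges, so $\gamma\ge1/\varepsilon$. ∎

### E. Proof of Corollary 1

Theorems 1 and 2 give $2\le\Pi_0(b)\le2+b$. Clearly $\Pi_k\le\Pi_0$.

For the lower bound, first take a constant connected graph with $A_i=I$ and $\Gamma_i=gI$. Then $\delta=1-e^{-2gT}$ and $\rho_k\le2g$, so letting $g\to0$ gives $\Pi_k(b)\ge1$. This suffices for $b<c_*(k+1)^2$, where $\Xi\lesssim1$. Otherwise, Theorem 4 gives $\Pi_k(b)\gtrsim\Xi$.

If $b\le1$ or $k\le b^{1/4}$, then $\Pi_k(b)\le2+b\lesssim\Xi$. In the remaining case, put $m=b/k^2$, so that $\Xi=1+m^2$, and choose
$$
\sigma=\frac{c_1}{(1+m)\log^2(2+m)}
$$
with a small absolute constant $c_1$. Then $\sigma\le1$ and
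$$
\sqrt{\sigma b}\,\log(2/\sigma)\lesssim\sqrt{c_1}\,\log(2/c_1)\,k.
$$
For small $c_1$, the range bound in Theorem 3 is therefore at most $k$. If $\sigma\ge b^{-1/2}$, that theorem gives $\Pi_k(b)\lesssim\sigma^{-2}$. If $\sigma<b^{-1/2}$, then $\Pi_k(b)\le3b\le3\sigma^{-2}$. In both cases, $\Pi_k(b)\lesssim\Xi\log^4(1+\Xi)$. Finally, $\Xi\le2$ for $k\ge b^{1/2}$. ∎
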